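\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Hi}{\mathsf H}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Smoothed Correlators of Multi Trace Matrix Models:\\ a Sharp Criterion and a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the smoothed two point function of matrix ensembles whose weight contains products of traces of smooth functions. The eigenvalues lie in a compact interval, $\beta>0$ is arbitrary, and the planar energy is assumed to have a unique minimizer. If the Hessian of the energy is positive on the contact set, the two point function is bounded, for any continuous single trace potential and any shape of the support. Suppose next that the support and the contact set are the same interval, and that off a finite subset of it the potential is $C^2$ and the density is positive. Then the formula of Iso and Kavalov holds when their determinant is nonzero, and the two point function diverges when it is zero. For smooth potentials with a regular one-cut density the divergence cannot be slow. It is at least of order $N$ for $\beta=2$, and at least of order $N^{2/3}$ along a subsequence for every $\beta$. An explicit double trace model shows that both exponents are optimal.
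\end{abstract}

\section{Introduction}

Invariant ensembles of random matrices serve as models for nuclear spectra, for transport through disordered conductors and for random surfaces. They are useful largely because spectral fluctuations depend very little on the weight. This paper concerns the smoothed correlators, that is, the covariances of traces $\tr h=\sum_i h(x_i)$ of fixed functions of the eigenvalues $x_1,\dots,x_N$.

For the weight $e^{-N\tr V(M)}$, with a spectrum filling one interval $[a,b]$, Ambj\o rn, Jurkiewicz and Makeenko \cite{AJM} and Br\'ezin and Zee \cite{BZ} found that $\Cov(\tr h,\tr k)$ tends to
\begin{equation}\label{C0}
C_0(h,k)=\frac1{2\beta}\sum_{n\ge1}n\,h_nk_n .
\end{equation}
Here $h_n,k_n$ are the Chebyshev coefficients of $h,k$ on $[a,b]$, and $\beta=1,2,4$ for the orthogonal, unitary and symplectic classes. The potential enters only through $a$ and $b$. The factor $1/\beta$ accounts for the halving of the variance of the conductance in a magnetic field \cite{Bee}.

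Invariance also permits products of traces, as in the models of \cite{DDSW}. Iso and Kavalov \cite{IK} considered the weight
\begin{equation}\label{double}
\exp\Big(-N\tr V(M)-\frac12\sum_{i,j=1}^K\omega_{ij}\tr W_i(M)\,\tr W_j(M)\Big).
\end{equation}
Their saddle point calculation gives
\begin{equation}\label{IK}
C(h,k)=C_0(h,k)-C_0(h,W)\cdot\omega\,\Omega^{-1}C_0(W,k),\qquad \Omega=1+C_0(W,W)\,\omega ,
\end{equation}
under the assumptions that there is one cut and that $\det\Omega\neq0$. Thus the two point function depends explicitly on the multi trace term.

Formula (\ref{C0}) was proved by Johansson \cite{Joh}; see \cite{BG} for expansions to all orders. The closest rigorous result on multi trace models is due to Borot, Guionnet and Kozlowski \cite{BGK}. They obtain a complete expansion, and with one cut a central limit theorem, for many-body interactions. They assume a unique minimizer, analyticity, local strict convexity, and an off-critical density, which in particular does not vanish inside its support. G\"otze and Venker \cite{GV} treat a class of analytic pair interactions under a convexity assumption. Singular densities have been studied for single trace weights: see \cite{BLS}, where the test function satisfies conditions at the singular points, and \cite{DMP} for Freud weights. For $\beta=2$, orthogonal polynomials give general variance bounds and limit theorems in the single trace case \cite{Pas,BD}.

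We ask how far (\ref{IK}) extends, and what happens when $\det\Omega=0$. We allow any $\beta>0$ and any smooth many-body term. Throughout, the eigenvalues lie in a compact interval and the planar energy has a unique minimizer. The contact set is the set where the Euler--Lagrange inequality of the minimizer is an equality. We prove three statements.
\begin{enumerate}
\item If the Hessian of the energy is positive on the contact set, the two point function is bounded. The potential $V$ need only be continuous, and the support may have any shape (Theorem \ref{T1}).
\item Let the support and the contact set be the same interval. Off a finite subset of it, let $V$ be $C^2$ and the density positive. Then (\ref{IK}) holds if $\det\Omega\ne0$, and the two point function diverges if $\det\Omega=0$ (Theorem \ref{T2}). Zeros of any order, hard edges and singular edges are allowed.
\item For smooth $V$ and a regular one-cut density there is a gap. If the two point function is not bounded, it is at least of order $N$ for $\beta=2$, and at least of order $N^{2/3}$ along a subsequence for every $\beta$. Neither exponent can be improved (Theorem \ref{T3}).
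\end{enumerate}
The second statement removes analyticity and off-criticality from the one-cut central limit theorem of \cite{BGK}, and shows that nondegeneracy is necessary. The third places no restriction on the dimension or the order of the degeneracy. Our subject is the multi trace term, and we claim no priority for the single trace special cases.

In section 2 we review the single trace model and derive an inequality for two copies of it, from a discrete Pr\'ekopa--Leindler theorem of Klartag and Lehec \cite{KL}. The inequality does not involve $V$, and it retains the sharp constant of the Coulomb energy on large fluctuations. This is what allows a non-convex multi trace term up to the threshold of stability. Section 3 applies it to multi trace models, and section 4 treats the degenerate case. Section 5 is a discussion. Appendices A and B contain auxiliary estimates, and Appendix C contains the example.

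\section{Single Trace Matrix Model}

Fix a compact interval $J$ and $\beta>0$. We write $m(h)=\int h\,dm$ and $Dh(x,t)=(h(x)-h(t))/(x-t)$. The Hilbert transform is $\Hi j(x)=\pi^{-1}\,\mathrm{PV}\!\int j(t)\,dt/(x-t)$, and $\|\cdot\|$ is the $L^2$ norm. Constants $c,C$ do not depend on $N$.

\subsection{The universal kernel}

We describe a variation of the density by the corresponding variation $d$ of the counting function. So $d\in L^2(\R)$ vanishes outside $J$, and its derivative acts on $h\in H^1(J)$ by $d'(h)=-\int h'd$. Its Coulomb energy $-\iint\log|s-t|\,d'(s)d'(t)$ is
\[
[d]^2=\frac12\iint_{\R^2}\frac{(d(s)-d(t))^2}{(s-t)^2}\,ds\,dt .
\]
The polar form is $[d,j]=\pi\int d\,(\Hi j)'$ for $j\in H^1(\R)$. For a closed set $\Sigma\subset J$, let $\cD_\Sigma$ consist of those $d$ with $[d]<\infty$ and $\supp d'\subset\Sigma$. It is a Hilbert space with norm $[\,\cdot\,]$, compactly embedded in $L^2(J)$.

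For $\Sigma=[a,b]$, with Chebyshev polynomials $T_n$, one has
\begin{equation}\label{cheb}
[d]^2=2\sum_{n\ge1}d'(T_n)^2/n .
\end{equation}
Define $d^0_h\in\cD_\Sigma$ by $\beta[d_h^0,j]=j'(h)$ for all $j\in\cD_\Sigma$. Then $(d_h^0)'(k)=C_0(h,k)$. In this sense the universal kernel is the inverse of the Coulomb form.

\subsection{The regular one-cut solution}\label{regular}

The standard facts in this subsection are needed only in section 4 and Appendix C; see \cite{IK,BFG}. The equilibrium measure $\mu_Q$ of a smooth potential $Q$ minimizes $m(Q)-\frac\beta2\iint\log|x-t|\,dm\,dm$. We call it \emph{regular} if
\begin{itemize}
\item its support is an interval $[a,b]$ in the interior of $J$;
\item its density is $S(x)\sqrt{(b-x)(x-a)}$ with $S>0$ on $[a,b]$;
\item the Euler--Lagrange inequality is strict outside $[a,b]$.
\end{itemize}
Let $\alpha$ be the arcsine law of $[a,b]$. Then
\begin{equation}\label{ends}
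\alpha(Q')=0,\qquad \alpha\big((x-\tfrac{a+b}2)Q'\big)=\beta,\qquad S(x)=\frac1{\beta\pi}\int DQ'(x,t)\,d\alpha(t).
\end{equation}
The Jacobian of the first two equations in $(a,b)$ is a nonzero multiple of $S(a)S(b)$. Outside $[a,b]$, the derivative of $Q-\beta\int\log|\cdot-t|\,d\mu_Q(t)$ is $\pm\beta\pi S\sqrt{(x-a)(x-b)}$. Hence regularity is an open condition in $C^n(J)$ for $n\ge3$. Given $l$, for $n$ large the map $Q\mapsto\mu_Q$ is locally of class $C^l$ from $C^n(J)$ to its dual. The variation of the end points does not contribute to its derivative, which is
\begin{equation}\label{response}
\delta\mu_Q(k)=-C_0(\delta Q,k).
\end{equation}
Finally, put $\Theta^0k(x)=(\beta\pi S(x))^{-1}\int Dk(x,t)\,d\alpha(t)$. On any interval containing $[a,b]$ on which $S>0$, the function $\psi=\Theta^0k$ satisfies
\begin{equation}\label{theta0}
\psi Q'-\beta\int D\psi(\cdot,t)\,d\mu_Q(t)=k+\mathrm{const},\qquad \mu_Q(\psi h')=C_0(k,h).
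\end{equation}

\subsection{Two copies of the ensemble}

Let $X=\{x_1\le\dots\le x_N\}\subset J^N$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Given $x,x'\in X$, list their $2N$ entries as $z_1\le\dots\le z_{2N}$ and put
\[
x^-=(z_1,z_3,\dots),\qquad x^+=(z_2,z_4,\dots).
\]
This is the superposition and decimation familiar from \cite{FR}. It leaves $\tr V(x)+\tr V(x')$ unchanged, whatever $V$ is.

Let $d(s)=\#\{i:x_i\le s\}-\#\{i:x_i'\le s\}$, and let $p$ be the same function for the pair $(x^-,x^+)$. Then $p\in\{0,1\}$ and $p\equiv d \pmod 2$. We use a Coulomb energy in which unit steps cost nothing,
\[
[d]_*^2=\frac12\iint_{\R^2}\frac{(|d(s)-d(t)|-1)_+^2}{(s-t)^2}\,ds\,dt .
\]
Functionals with such a threshold were studied by Nguyen \cite{Ng}.

\begin{lemma}\label{gain}
If the $z_i$ are distinct, then $\Delta(x)\Delta(x')\le\Delta(x^-)\Delta(x^+)\,e^{-[d]_*^2/4}$.
\end{lemma}

The proof is in Appendix A. To integrate this inequality we use the following theorem of Klartag and Lehec \cite{KL}; see also \cite{HKS}. If $f_1,\dots,f_4:\mathbb Z^M\to[0,\infty)$ satisfy
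\[
f_1(n)f_2(n')\le f_3\big(\lceil\tfrac{n+n'}2\rceil\big)\,f_4\big(\lfloor\tfrac{n+n'}2\rfloor\big)\quad\text{for all } n,n',
\]
with rounding in each coordinate, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

\begin{lemma}\label{four}
Let $f_1,\dots,f_4\ge0$ on $X$, with $f_1,f_2$ lower semicontinuous and $f_3,f_4$ continuous. If $f_1(x)f_2(x')\le f_3(x^-)f_4(x^+)$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$.
\end{lemma}

\begin{proof}
Take an equally spaced grid $s_1<\dots<s_M$ in $J$. Encode a configuration on the grid by the vector $n=(\#\{i:x_i\le s_k\})_k$, and extend the functions by zero to the rest of $\mathbb Z^M$. If $x,x'$ have vectors $n,n'$, then $x^-,x^+$ have vectors $\lceil(n+n')/2\rceil$ and $\lfloor(n+n')/2\rfloor$. So the inequality holds for Riemann sums. Let $M\to\infty$, using Fatou's lemma on the left.
\end{proof}

\section{Multi Trace Matrix Model}

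Let $V\in C(J)$, and let
\[
U(m)=\sum_{r=2}^R\int A_r\,dm^{\otimes r}
\]
with symmetric kernels $A_r\in C^\infty(J^r)$. This covers every finite sum of products of traces of smooth functions. With $L_N=N^{-1}\sum_i\delta_{x_i}$, the ensemble has the density
\begin{equation}\label{model}
P_N(x)=\frac1{Z_N}\,\Delta(x)^\beta\exp\big(-N^2(L_N(V)+U(L_N))\big)
\end{equation}
on $X$. Averages are written $\av{\cdot}$. We put $\mu_N=\av{L_N}$ and $\nu=N(L_N-\mu_N)$, so that $\nu(h)=\tr h-\av{\tr h}$. The first two variational derivatives of $U$ are $U'_m(x)$ and $U''_m(x,t)$, and we set $V_m=V+U'_m$ and $\kappa_m=\partial_x\partial_tU''_m$.

\medskip\noindent\textbf{Standing assumption.} The energy
\[
\cE(m)=m(V)+U(m)-\frac\beta2\iint\log|x-t|\,dm(x)\,dm(t)
\]
has a unique minimizer $\mu$ among the probability measures on $J$.

\medskip
Then $\mu$ is the equilibrium measure of $V_\mu$. For a suitable constant $\ell$, the function
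\[
\varphi(x)=V_\mu(x)-\beta\int\log|x-t|\,d\mu(t)-\ell
\]
is continuous and nonnegative on $J$, and vanishes on $\supp\mu$ \cite[Chapter I]{ST}. The \emph{contact set} is $\Sigma=\{\varphi=0\}$, and $\Sigma_\delta$ is its open $\delta$-neighbourhood in $J$. The \emph{Hessian} of $\cE$ at $\mu$ is
\[
\cQ(d)=\beta[d]^2+\iint\kappa_\mu(s,t)\,d(s)d(t)\,ds\,dt ,
\]
with polar form $\cQ(d,j)$. We need the following standard localization, proved in Appendix B.

\begin{lemma}\label{local}
Let $\cN$ be an open ball around $\mu$ in the Kantorovich metric and let $\delta>0$. There are $c,\epsilon>0$ such that, for large $N$, the event
\[
\cG=\{L_N\in\cN,\ x_i\in\Sigma_\delta\text{ for all }i\}
\]
has probability at least $1-e^{-cN}$. This remains true, uniformly, if $V$ is replaced in (\ref{model}) by any continuous $\tilde V$ with $\|\tilde V-V\|_\infty\le\epsilon$.
\end{lemma}

\subsection{Boundedness}

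For $h\in H^1(J)$, let $|h|_*$ be the least constant such that
\[
|d'(h)|\le|h|_*\,(1+\|d\|+[d]_*)
\]
for all $d\in L^2$ vanishing outside $J$. Clearly $|h|_*\le\|h'\|$. Taking for $d$ the indicator of an interval shows that $\max h-\min h\le C|h|_*$.

\begin{theorem}\label{T1}
Suppose that $\cQ(d)>0$ for every nonzero $d\in\cD_\Sigma$. Then for each $q\ge1$ there is $C_q$ such that, for all $N$ and all $h\in H^1(J)$,
\begin{equation}\label{bound}
\av{|\nu(h)|^q}^{1/q}\le C_q|h|_*\le C_q\|h'\| .
\end{equation}
There is $\epsilon>0$ such that (\ref{bound}) holds uniformly when $V$ is replaced by any continuous $\tilde V$ with $\|\tilde V-V\|_\infty\le\epsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1: coercivity.} We claim that there are $c,\delta,C>0$ such that
\begin{equation}\label{coercive}
\beta[d]_*^2+\iint\kappa_\mu\,d\,d\ \ge\ c\,(\|d\|^2+[d]_*^2)-C
\end{equation}
for every $d\in L^2$ that vanishes outside $J$ and has $\supp d'\subset\overline{\Sigma_\delta}$.

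Otherwise there are functions $d_n$ violating (\ref{coercive}) with $c=\delta=1/n$ and $C=n$. Since $\kappa_\mu$ is bounded, $k_n=\|d_n\|\to\infty$. The functions $u_n=d_n/k_n$ have norm one, and the quantities
\[
e_n=\frac12\iint\frac{(|u_n(s)-u_n(t)|-1/k_n)_+^2}{(s-t)^2}\,ds\,dt
\]
satisfy $(\beta-1/n)e_n+\iint\kappa_\mu u_nu_n\le1/n$. In particular $e_n$ is bounded.

Let $M_\tau u(s)$ be the mean of $u$ over $[s-\tau,s+\tau]$. By the Cauchy--Schwarz inequality,
\[
\|u_n-M_\tau u_n\|_{L^2(J)}\le|J|^{1/2}/k_n+(\tau e_n)^{1/2}.
\]
Each $M_\tau$ is compact on $L^2(J)$. So a subsequence of $u_n$ converges, in $L^2$ and almost everywhere, to some $u$ with $\|u\|=1$ and $\supp u'\subset\Sigma$. Fatou's lemma gives $[u]<\infty$ and $\cQ(u)\le0$. This contradicts the hypothesis.

\emph{Step 2: two copies.} Choose $\cN$ so small that, for $m\in\cN$, the kernel $\kappa_m-\kappa_\mu$ has operator norm at most $c/2$ on $L^2(J)$. Let $\cG$ be the event of Lemma \ref{local}, and let $x,x'\in\cG$ have $2N$ distinct entries.

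If $m$ is the mean of their empirical measures, the empirical measures of $x,x',x^-,x^+$ are $m\pm d'/2N$ and $m\pm p'/2N$. By Taylor's formula,
\[
N^2\Big(U\big(m+\tfrac{d'}{2N}\big)+U\big(m-\tfrac{d'}{2N}\big)-2U(m)\Big)=\frac14\int_{-1}^1(1-|\tau|)\iint\kappa_{m+\tau d'/2N}\,d\,d\ d\tau .
\]
Since $\cN$ is convex, this is at least $\frac14(\iint\kappa_\mu\,d\,d-\frac c2\|d\|^2)$. The same expression with $p$ in place of $d$ is bounded, because $0\le p\le1$. The terms containing $V$ cancel. Lemma \ref{gain} and (\ref{coercive}) therefore give
\[
P_N(x)P_N(x')\le C\,P_N(x^-)P_N(x^+)\exp\Big(-\frac c8\,(\|d\|^2+[d]_*^2)\Big).
\]

\emph{Step 3: moments.} Let $|h|_*\le1$. Then $\tr h(x)-\tr h(x')=d'(h)\le1+\|d\|+[d]_*$, so
\[
P_N(x)e^{\tr h(x)}\,P_N(x')e^{-\tr h(x')}\le C\,P_N(x^-)P_N(x^+).
\]
By continuity this holds for all $x,x'$ in the open set $\cG$. Lemma \ref{four} yields
\[
\av{e^{\tr h}1_\cG}\,\av{e^{-\tr h}1_\cG}\le C .
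\]
Let $\bar h$ be the mean of $\tr h$ conditioned on $\cG$. Applying Jensen's inequality to one factor at a time, we get $\av{e^{\pm(\tr h-\bar h)}1_\cG}\le C$ for large $N$. We always have $|\tr h-\bar h|\le CN$, and the complement of $\cG$ has probability at most $e^{-cN}$. This proves (\ref{bound}) for large $N$, and for bounded $N$ it is trivial. The ensemble's single trace potential entered only through Lemma \ref{local}, which gives the uniformity.
\end{proof}

A smooth function $\phi$ on $J^r$ can be extended periodically and expanded in a Fourier series. H\"older's inequality and (\ref{bound}) then give, for some $n=n(r)$,
\begin{equation}\label{multi}
\av{|\nu^{\otimes r}(\phi)|^q}^{1/q}\le C_{q,r}\|\phi\|_{C^n}.
\end{equation}

\subsection{The one-cut case}

\noindent\textbf{One-cut assumption.} We have $\Sigma=\supp\mu=[a,b]$. There is a finite set $F\subset[a,b]$, containing $a$ and $b$, such that on $G=[a,b]\setminus F$ the potential $V$ is $C^2$ and $\mu$ has a positive continuous density $\rho$.

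\medskip
Nothing is assumed about $\rho$ near $F$, and $a,b$ may be end points of $J$. For analytic $V$ and $A_r$ the second sentence follows from the first \cite[Lemma 2.5]{BGK}. We write $\cD=\cD_{[a,b]}$.

\begin{theorem}\label{T2}
Under the one-cut assumption $\cQ\ge0$ on $\cD$, and one of the following holds.
\begin{enumerate}
\item[(i)] $\cQ$ is positive definite. Define $d_h\in\cD$ by $\cQ(d_h,j)=j'(h)$ for all $j\in\cD$. Then the variables $\nu(h)$, $h\in H^1(J)$, converge jointly, in law and with all moments, to centred Gaussian variables with covariance $C(h,k)=d_h'(k)$.
\item[(ii)] $\cQ(d_0)=0$ for some nonzero $d_0\in\cD$. Then $\Var(\tr h)\to\infty$ for every $h\in C^1(J)$ with $d_0'(h)\ne0$.
\end{enumerate}
For the weight (\ref{double}) with smooth $W_i$, case (i) occurs exactly when $\det\Omega\neq0$, and $C$ is then given by (\ref{IK}).
\end{theorem}

\begin{proof}
\emph{Step 1: the loop equation.} We start from the integration by parts used in \cite{Joh,BGK}. Let $\psi$ be smooth, with compact support in an open subset of the interior of $J$ on which $V$ is $C^2$. For symmetric $\Phi\in C^1(J^N)$,
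\begin{equation}\label{loop}
\av{\Phi B_\psi}=\Big\langle\sum_i\psi(x_i)\,\partial_i\Phi\Big\rangle,\qquad B_\psi=N^2\mathcal A_\psi(L_N)-\big(1-\tfrac\beta2\big)NL_N(\psi'),
\end{equation}
where $\mathcal A_\psi(m)=m(\psi V_m')-\frac\beta2\iint D\psi\,dm\,dm$. The functional $\mathcal A_\psi$ is a polynomial in $m$, and its kernels of degree two and higher are smooth. Its variational derivative is
\[
\Xi_m\psi(x)=\psi(x)V_m'(x)-\beta\int D\psi(x,t)\,dm(t)+\int\psi(t)\,\partial_tU''_m(t,x)\,dm(t).
\]
The map $m\mapsto\Xi_m\psi$ is continuous from the weak topology to $C^1(J)$.

Now take $\psi\in C_c^\infty(G)$ and put $j=\rho\psi$. Differentiating $\varphi=0$ gives $V_\mu'=\beta\pi\Hi\mu$ on $G$, in the sense of distributions. So at $m=\mu$ the first two terms of $\Xi_m\psi$ add up to $\beta\pi\Hi j$, on all of $\R$. They form a function in $H^1(\R)$, hence $j\in H^1(\R)$ and $\rho\in H^1_{\rm loc}(G)$. Moreover
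\begin{equation}\label{Xi}
(\Xi_\mu\psi)'=\beta\pi(\Hi j)'+\kappa_\mu j\quad\text{on }J,
\end{equation}
where $\kappa_\mu$ acts as an integral operator.

As $\rho>0$ on $G$, every element of $C_c^\infty(G)$ is an $H^1$ limit of functions $\rho\psi$. Also $C_c^\infty(G)$ is dense in $\cD$. Indeed $C_c^\infty(a,b)$ is dense, and there are smooth functions equal to one near $F$ with arbitrarily small $H^{1/2}$ norm. So the functions $\rho\psi$ are dense in $\cD$.

\emph{Step 2: a lower bound.} Let $h\in C^1(J)$. Take $\Phi=1$, $\Phi=\tr h$ and $\Phi=B_\psi$ in (\ref{loop}). Since $L_N\to\mu$ in probability, we get $\av{B_\psi}=0$ and
\[
N^{-1}\av{B_\psi\tr h}\to\int h'j,\qquad
N^{-2}\av{B_\psi^2}=\av{L_N(\psi\,(\Xi_{L_N}\psi)')}+O(N^{-1})\to\cQ(j).
\]
Hence $\cQ(j)\ge0$. If $v=\liminf\Var(\tr h)$ is finite, the Cauchy--Schwarz inequality gives $j'(h)^2\le v\,\cQ(j)$. Both inequalities extend to all $j\in\cD$ by density. Taking $j=d_0$ proves (ii).

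\emph{Step 3: an equation for the limit.} From now on let $\cQ$ be positive definite. It is a compact perturbation of $\beta[\,\cdot\,]^2$, so it is coercive and $d_h$ exists. Theorem \ref{T1} applies.

Fix a smooth $h$ and $\theta\in\R$, and put $\Phi=e^{i\theta\nu(h)}$. Expand $\mathcal A_\psi$ around $\mu_N$. By (\ref{multi}), and because $\av{B_\psi}=0$,
\[
N^{-1}B_\psi=\nu(\Xi_{\mu_N}\psi)+O(N^{-1})
\]
in mean square. Since $\mu_N\to\mu$, (\ref{bound}) lets us replace $\Xi_{\mu_N}$ by $\Xi_\mu$ with an error $o(1)$. Thus (\ref{loop}) becomes
\begin{equation}\label{stein}
\av{\Phi\,\nu(\Xi_\mu\psi)}=i\theta\av\Phi\int h'j+o(1).
\end{equation}

Let $r_N(s)=\av{\Phi\,\nu((-\infty,s])}$, so that $\av{\Phi\,\nu(k)}=r_N'(k)$. By (\ref{bound}), $r_N$ is bounded in $L^2$. Pass to a subsequence along which $r_N\to r$ weakly and $\av\Phi\to e$. Lemma \ref{local} shows that $r=0$ outside $[a,b]$. From (\ref{Xi}), (\ref{stein}) and the $H^1$ approximation in Step 1, we obtain
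\begin{equation}\label{eqr}
\beta\pi(\Hi r)'=-\kappa_\mu r-i\theta e\,h'\quad\text{in the sense of distributions on }G .
\end{equation}
The right side is bounded. Let $r_1$, in the complexification of $\cD$, be the weak solution of $\beta\pi(\Hi r_1)'=-\kappa_\mu r-i\theta eh'$ on the whole of $(a,b)$. Then $\Hi(r-r_1)$ is constant on each component of $G$.

\emph{Step 4: the singular points are removable.} Let $z\in F\cap(a,b)$, and let $c_z$ be the jump of $\Hi(r-r_1)$ at $z$. Since $\Hi^2=-1$, near $z$ we have
\begin{equation}\label{logsing}
r-r_1=-\frac{c_z}\pi\log|s-z|+\text{a smooth function}.
\end{equation}
Fix $0<\lambda<1/2$ and put $I_n=z+3|J|\,[\lambda^n/2,\lambda^n]$. Appendix A shows that every real $d\in L^2$ vanishing outside $J$ satisfies
\begin{equation}\label{average}
\Big|\frac1{|I_n|}\int_{I_n}d\,\Big|\le n+2\sqrt{n/\lambda}\;[d]_* .
\end{equation}
So a function $k_n$ with $k_n'=1_{I_n}/|I_n|$ has $|k_n|_*\le n+2\sqrt{n/\lambda}$. By (\ref{bound}), the mean of $r$ over $I_n$ is at most $C_1n+o(n)$ in modulus. By (\ref{average}), the mean of $r_1$ is at most $2n+o(n)$ in modulus. Comparing with (\ref{logsing}) as $n\to\infty$, we find
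\[
|c_z|\log(1/\lambda)\le\pi(C_1+2).
\]
The right side does not depend on $\lambda$, so $c_z=0$.

Therefore $\Hi(r-r_1)$ is constant on $(a,b)$. The classical solution of the airfoil equation \cite[\S4.3]{Tri} gives
\[
r-r_1=\frac{c_1+c_2s}{\sqrt{(b-s)(s-a)}}\quad\text{on }(a,b).
\]
This is square integrable only if $c_1=c_2=0$.

\emph{Step 5: conclusion.} We have shown that $r=r_1$. Hence $\cQ(r,j)=i\theta e\,j'(h)$ for all $j\in\cD$, that is, $r=i\theta e\,d_h$. The argument applies to every subsequence, so the characteristic function $\chi_N(\theta)=\av{e^{i\theta\nu(h)}}$ satisfies
\[
\chi_N'(\theta)+\theta\,C(h,h)\,\chi_N(\theta)\to0
\]
for each $\theta$. The left side is bounded on compact sets of $\theta$. Integration gives $\chi_N(\theta)\to e^{-\theta^2C(h,h)/2}$. By (\ref{bound}) all moments converge, and the result extends to $h\in H^1(J)$. Joint convergence follows by linearity.

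\emph{Step 6: two traces.} For the weight (\ref{double}),
\[
\cQ(d,j)=\beta[d,j]+d'(W)\cdot\omega\,j'(W).
\]
Put $\xi=d'(W)$. The equation $\cQ(d,j)=j'(h)$ for all $j$ says that $d=d^0_{h-(\omega\xi)\cdot W}$. This is consistent with the definition of $\xi$ exactly when $\Omega\xi=C_0(W,h)$. For $h=0$, it shows that $\cQ$ has a null vector exactly when $\det\Omega=0$. For general $h$ it gives (\ref{IK}).
\end{proof}

\section{Degenerate Multi Trace Matrix Model}

We now ask how slow the divergence in Theorem \ref{T2}(ii) can be when the density is regular.

\begin{theorem}\label{T3}
Let $V\in C^\infty(J)$, and suppose that the unique minimizer $\mu$ is a regular equilibrium measure of $V_\mu$, in the sense of section \ref{regular}. If $\cQ$ has a nonzero null vector in $\cD$, there are polynomials $W_1,\dots,W_K$ such that $v_N=\sum_i\Var(\tr W_i)$ satisfies
\[
\liminf_{N\to\infty}\frac{v_N}N>0\quad\text{if }\beta=2,\qquad\qquad\limsup_{N\to\infty}\frac{v_N}{N^{2/3}}>0\quad\text{for every }\beta>0 .
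\]
For each $\beta$ there is a double trace model satisfying these hypotheses in which, for every $h\in H^1(J)$, $\Var(\tr h)$ is $O(N)$ if $\beta=2$ and $O(N^{2/3})$ if $\beta\neq2$.
\end{theorem}

The last sentence is proved in Appendix C. For the lower bounds we use an auxiliary Gaussian variable, as in \cite{IK} and in the theory of the Curie--Weiss model \cite{EN}. The reduction of a degenerate minimum to finitely many variables is familiar from \cite{Bol}.

\begin{proof}
\emph{Step 1: convex ensembles.} Rescale so that $J=[-1,1]$, and write $\eta_k=\eta(T_k)$ for a signed measure $\eta$ of mass zero. The Chebyshev coefficients of $U''_m$ decay rapidly, uniformly over probability measures $m$. Hence $|\iint U''_m\,d\eta\,d\eta|\le\Lambda\sum_{k\geq1}k^{-4}\eta_k^2$ for some $\Lambda>0$. With $W=(T_1,\dots,T_K)$ and $K$ large, we get
\begin{equation}\label{convex}
\iint U''_m\,d\eta\,d\eta+\Lambda|\eta(W)|^2\ \ge\ -\frac\beta8\sum_{k\ge1}\frac{\eta_k^2}{k^2}.
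\end{equation}
This is the only property of $W$ and $\Lambda$ that we use.

For $y\in\R^K$, add $\frac\Lambda2|m(W)-y|^2$ to $U(m)$. Call the resulting energy $\cE_y$, the partition function $Z_N(y)$ and the average $\av\cdot_y$. By (\ref{cheb}) and (\ref{convex}), $\cE_y$ is strictly convex. Let $\mu_y$ be its minimizer, and put $f(y)=\cE_y(\mu_y)-\cE(\mu)$. Then $f\ge0$, and $f$ vanishes only at $y_0=\mu(W)$, where $\mu_{y_0}=\mu$. The Hessian of $\cE_{y_0}$,
\[
\tilde\cQ(d)=\cQ(d)+\Lambda|d'(W)|^2,
\]
is positive definite. Up to a constant, changing $y$ changes only the single trace potential. So Lemma \ref{local}, (\ref{bound}) and (\ref{multi}) hold for $\av\cdot_y$, uniformly for $y$ near $y_0$.

In the original ensemble put
\[
Y=L_N(W)+\frac{\mathsf g}{N\sqrt\Lambda},
\]
where $\mathsf g$ is an independent standard Gaussian vector. The density of $Y$ is proportional to $Z_N(y)$, and conditioning on $Y=y$ gives $\av\cdot_y$. Writing $\Var Y$ for the sum of the variances of the components, we have
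\begin{equation}\label{varY}
N^2\Var Y=v_N+K/\Lambda .
\end{equation}

\emph{Step 2: dependence on $y$.} Consider, in $C^n(J)$ with $n$ large, the equation
\begin{equation}\label{fixed}
Q=V+U'_{\mu_Q}+\Lambda(\mu_Q(W)-y)\cdot W .
\end{equation}
It is solved by $Q=V_\mu$ at $y=y_0$. By (\ref{response}), its linearization at a regular solution is $1+\cK$, where
\[
\cK k(x)=C_0\big(k,\ U''_{\mu_Q}(\cdot,x)+\Lambda W(x)\cdot W\big)
\]
and $C_0$ refers to the support of $\mu_Q$. The operator $\cK$ maps $C^1$ continuously to $C^\infty$, so it is compact. If $k+\cK k=0$ at $y_0$, pairing with $(d^0_k)'$ gives $\tilde\cQ(d^0_k)=0$. Then $d_k^0=0$, so $\cK k=0$ and $k=0$. Hence $1+\cK$ is invertible.

The implicit function theorem gives solutions $Q_y$ for $y$ near $y_0$, with any prescribed finite number of derivatives in $y$. By (\ref{fixed}) they are bounded in every $C^l(J)$. The measure $\mu_{Q_y}$ is regular, and it satisfies the Euler--Lagrange conditions of the convex energy $\cE_y$. So it equals $\mu_y$. It follows that
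\[
\nabla f(y)=\Lambda(y-\mu_y(W)),
\]
and we may take $f$ to be of class $C^{10}$ near $y_0$.

The matrix $f''(y_0)$ is singular. To see this, let $d_0$ be a null vector of $\cQ$ and put $\xi=d_0'(W)$. We have $\xi\ne0$ because $\tilde\cQ(d_0)>0$. Since $\cQ\ge0$, we have $\cQ(d_0,\cdot)=0$, and so
\[
\tilde\cQ(d_0,j)=\Lambda\,\xi\cdot j'(W)\quad\text{for all }j\in\cD .
\]
By (\ref{response}) and (\ref{fixed}), the counting function of $\xi\cdot\nabla\mu_y$ at $y_0$ solves the same equation. Therefore it equals $d_0$, and $f''(y_0)\xi=\Lambda(\xi-d_0'(W))=0$.

\emph{Step 3: the density of $Y$.} Choose $\chi\in C_c^\infty(\operatorname{int}J)$, equal to one near $[a,b]$ and supported in an interval on which $S>0$. For $y$ near $y_0$ put $\Theta_y=\chi\,\Theta^0(1+\cK)^{-1}$, with $\Theta^0$ and $\cK$ computed at $Q_y$. These operators are uniformly bounded from $C^{l+1}$ to $C^l$, for each $l$. By (\ref{theta0}), the operator $\Xi_{\mu_y}$ of the ensemble $\av\cdot_y$ satisfies $\Xi_{\mu_y}\Theta_yk=k+\mathrm{const}$ wherever $\chi=1$.

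Let $e_N=\av{L_N}_y-\mu_y$, and let $\|\cdot\|_{-l}$ be the norm dual to $C^l(J)$. Use (\ref{loop}) with $\Phi=1$ and $\psi=\Theta_yk$. By (\ref{multi}) we may replace $\av{\mathcal A_\psi(L_N)}_y$ by $\mathcal A_\psi(\mu_y+e_N)$, with an error $O(N^{-2})$. Next expand around $\mu_y$, where $\mathcal A_\psi$ vanishes by the Euler--Lagrange equation. The region $\chi\ne1$ contributes an exponentially small amount, by Lemma \ref{local}. For each $l\ge2$ we thus find $l'$ such that
\begin{equation}\label{boot}
e_N(k)=\frac{1-\beta/2}N\,\mu_y\big((\Theta_yk)'\big)+O\Big(\|k\|_{C^{l'}}\big(\|e_N\|_{-l}^2+N^{-2}\big)\Big),
\end{equation}
uniformly in $y$.

Appendix B shows that $\|e_N\|_{-2}^2=O(N^{-1}\log N)$. We apply (\ref{boot}) three times, in successively weaker norms. The first application gives $e_N=O(N^{-1}\log N)$, and the second gives $e_N=O(N^{-1})$. In the third the error term is $O(N^{-2})$. Consequently
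\[
\nabla\log Z_N(y)=N^2\Lambda\big(\av{L_N(W)}_y-y\big)=-N^2\nabla f(y)+N\gamma(y)+O(1),
\]
where
\begin{equation}\label{gamma}
\gamma(y)=\big(1-\tfrac\beta2\big)\Lambda\,\mu_y\big((\Theta_yW)'\big).
\end{equation}
If $n$ in Step 2 is large enough, $\gamma$ is of class $C^{10}$. On a ball around $y_0$ it is a uniform limit of gradients, so $\gamma=\nabla g$ with $g(y_0)=0$. On this ball
\begin{equation}\label{Zy}
Z_N(y)=Z_N(y_0)\exp\big(-N^2f(y)+Ng(y)+O(1)\big),\qquad g=0\ \text{ if }\beta=2 .
\end{equation}

\emph{Step 4: normal form, and the case $\beta=2$.} The Morse lemma with parameters gives coordinates $\zeta=(u,v)\in\R^{m}\times\R^{K-m}$ centred at $y_0$, with $m=\dim\ker f''(y_0)\ge1$, in which
\[
f=f_0(u)+|v|^2,\qquad f_0''(0)=0 .
\]
Since $f_0\ge0$, its third derivatives vanish at the origin as well. So $f_0=O(|u|^4)$ and $f_0''=O(|u|^2)$.

Let $B$ be a small product of closed balls in these coordinates. For real $t\ge2$, let $\pi_t$ be the probability measure on $B$ proportional to $e^{-\Psi_t}d\zeta$, where $\Psi_t=t^2f-tg$. Let $\bar\zeta(t)$ be its mean and $w(t)=\pi_t(|\zeta-\bar\zeta|^2)$ its variance.

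Since $Y\to y_0$ in probability, (\ref{Zy}) shows that on $B$ the law of $Y$ lies between two constant multiples of $\pi_N$. A variance is half the mean squared distance between two independent samples, and the coordinates are bi-Lipschitz. Hence $\Var Y\ge c\,w(N)$. By (\ref{varY}) it suffices to bound $w$ from below.

If $\beta=2$, the law of $u$ under $\pi_t$ is proportional to $e^{-t^2f_0(u)}du$. Its density is at most $Ct^{m/2}$, because $0\le f_0\le C|u|^4$. So every ball of radius $ct^{-1/2}$ has probability at most $1/2$, and $w(t)\ge c/t$. This proves the first bound.

\emph{Step 5: general $\beta$.} Now the term $tg$ can push $\pi_t$ into a region where $f$ is more strongly curved. We show that a small variance prevents this. Suppose, for a contradiction, that $w(N)=o(N^{-4/3})$ along the integers.

Put $S_t=\Psi_t-\min_B\Psi_t$. Its gradient is $O(t^2)$, so $\int_Be^{-S_t}\ge ct^{-2K}$. Therefore $\pi_t(S_t>s)\le Ct^{2K}e^{-s}$, and $\pi_t(S_t^2)=O(\log^2t)$. Since $\min_B\Psi_t\le0$, we have $t^2f\le S_t+Ct$. Thus $\pi_t(f)=O(1/t)$, and $\pi_t$ concentrates at the origin.

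For $N\le t\le N+1$, the density $d\pi_t/d\pi_N$ is proportional to $\exp(-(t^2-N^2)f+(t-N)g)$. This function is bounded above, and by Jensen's inequality its $\pi_N$-mean is bounded below. So $w(t)\le Cw(N)$, and $w(t)=o(t^{-4/3})$ along the reals.

Differentiating the mean gives
\[
\frac{d\bar\zeta}{dt}=\Cov_{\pi_t}(\zeta,\,g-2tf)=-\Cov_{\pi_t}\Big(\zeta,\ g+\frac{2S_t}t\Big).
\]
As $g$ is Lipschitz,
\[
\Big|\frac{d\bar\zeta}{dt}\Big|\le Cw+C\sqrt w\,\frac{\log t}t=o(t^{-4/3}).
\]
Integrating from $t$ to infinity gives $\bar\zeta(t)=o(t^{-1/3})$. Hence
\begin{equation}\label{close}
\pi_t(|\zeta|^2)=o(t^{-2/3}).
\end{equation}

Finally we use the Cram\'er--Rao argument in the direction $\partial=\partial/\partial u_1$. Let $\chi$ now be a smooth cutoff supported in the interior of $B$ and equal to one near the origin. Integration by parts gives
\begin{align*}
\pi_t(\chi^2)&=\pi_t\big(\chi\,(u_1-\bar u_1)\,(\chi\,\partial\Psi_t-2\partial\chi)\big),\\
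\pi_t\big((\chi\,\partial\Psi_t-2\partial\chi)^2\big)&=\pi_t(\chi^2\,\partial^2\Psi_t)+O(1).
\end{align*}
Here $\partial^2\Psi_t\le C(t^2|u|^2+t)$. By the Cauchy--Schwarz inequality and (\ref{close}),
\[
1-o(1)\le C\,w(t)\,\big(t^2\pi_t(|\zeta|^2)+t\big)=o(t^{-4/3})\cdot o(t^{4/3}).
\]
This contradiction proves the second bound.
\end{proof}

\section{Discussion}

Under the one-cut assumption and uniqueness of the minimizer, the condition $\det\Omega\ne0$ of \cite{IK} is exactly the condition for a finite smoothed correlator. Singularities of the density at finitely many points affect neither this criterion nor the formula.

Both cases of Theorem \ref{T2} occur with singular densities. Let $J=[a,b]$, and let $\mu$ have any bounded density that is smooth and positive off a finite set. Take $V(x)=\beta\int\log|x-t|\,d\mu(t)$ and add the term $\frac\omega2u^2+u^4$, where $u=m(x)-\mu(x)$. For $m=\mu+d'$,
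\[
\cE(m)-\cE(\mu)=\frac\beta2[d]^2+\frac\omega2u^2+u^4,\qquad \beta[d]^2\ge\frac{u^2}{C_0(x,x)} .
\]
So $\mu$ is the unique minimizer for $\omega\ge-1/C_0(x,x)$. Case (i) holds when the inequality is strict, and case (ii) when it is an equality.

Theorem \ref{T3} sharpens the observation of \cite{IK} that products of traces spoil the factor of two between the symmetry classes. In Appendix C the planar problem is the same for every $\beta$. Yet the variance of $\tr M$ is of order $N$ in the unitary class, and of order $N^{2/3}$ in the orthogonal and symplectic classes. The difference comes from the factor $1-\beta/2$ in (\ref{gamma}).

We have worked on a compact interval. An ensemble on $\R$ whose eigenvalues leave $J$ with exponentially small probability has the same asymptotics for bounded test functions.

Several questions remain open here. With more than one cut we prove only boundedness. For $\beta\ne2$ the lower bound in Theorem \ref{T3} is proved only along a subsequence. When the Hessian is degenerate and the density is also singular, we prove divergence but give no rate. This last situation is analogous to the modified double scaling limits of \cite{KH}.

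\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\emph{Proof of Lemma \ref{gain}.} Write $d'=\sum_i\sigma_i\delta_{z_i}$ and $p'=\sum_i\tau_i\delta_{z_i}$, with $\sigma_i,\tau_i=\pm1$. Then
\[
\Gamma:=\log\frac{\Delta(x^-)\Delta(x^+)}{\Delta(x)\Delta(x')}=-\frac14\sum_{i\ne j}(\sigma_i\sigma_j-\tau_i\tau_j)\log|z_i-z_j| .
\]
The function $-\log(|s|+\epsilon)$ has second derivative $(|s|+\epsilon)^{-2}-2\epsilon^{-1}\delta_0$. Two integrations by parts therefore give
\[
-\sum_{i,j}\sigma_i\sigma_j\log(|z_i-z_j|+\epsilon)=\frac12\iint\frac{(d(s)-d(t))^2}{(|s-t|+\epsilon)^2}\,ds\,dt .
\]
Subtract the same identity for $p$. The terms with $i=j$ cancel. Since $p$ is the parity of $d$,
\[
(d(s)-d(t))^2-(p(s)-p(t))^2\ \ge\ (|d(s)-d(t)|-1)_+^2 .
\]
Letting $\epsilon\to0$ gives $4\Gamma\ge[d]_*^2$, by monotone convergence. \qed

\medskip
\emph{Proof of (\ref{average}).} Let $d_n$ be the mean of $d$ over $I_n$. The interval $I_0$ lies outside $J$, so $d_0=0$. For $s\in I_k$ and $t\in I_{k+1}$ we have $(s-t)^2\le4\lambda^{-1}|I_k||I_{k+1}|$. Hence
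\[
|d_k-d_{k+1}|\le1+\Big(\frac4\lambda\iint_{I_k\times I_{k+1}}\frac{(|d(s)-d(t)|-1)_+^2}{(s-t)^2}\,ds\,dt\Big)^{1/2}.
\]
The rectangles $I_k\times I_{k+1}$ are disjoint and lie on one side of the diagonal. Summing over $k<n$ and using the Cauchy--Schwarz inequality gives (\ref{average}). \qed

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

The two estimates here follow known arguments; compare \cite{BG,BGK,MM}. We give the proofs because we need uniformity.

\medskip
\emph{Proof of Lemma \ref{local}.} The measure $L_N$ obeys a large deviation principle with speed $N^2$ and rate function $\cE-\cE(\mu)$ \cite[Theorem 2.1]{BGK}. So it leaves any given neighbourhood of $\mu$ with probability at most $e^{-cN^2}$. Replacing $V$ by $\tilde V$ multiplies probabilities by at most $e^{2\epsilon N^2}$.

Let $4\epsilon_1>0$ be the minimum of $\varphi$ on $J\setminus\Sigma_\delta$; if this set is empty, we are done. Work with unordered eigenvalues, and put $L'=N^{-1}\sum_{i\ge2}\delta_{x_i}$. The conditional density of $x_1$ is proportional to $\exp(-N\phi(x)+O(1))$, where
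\[
\phi(x)=\tilde V(x)+U'_{L'}(x)-\beta\int\log|x-t|\,dL'(t)-\ell .
\]
Fix an interval $I\subset J$ on which $\varphi\le\epsilon_1$. If $\epsilon$ is small and $L'$ is close enough to $\mu$, two bounds hold.
\begin{itemize}
\item We have $\phi\ge\varphi-\epsilon_1$ on $J$. To see this, truncate the logarithm from below and apply Dini's theorem to the continuous potential of $\mu$.
\item The mean of $\phi$ over $I$ is at most $2\epsilon_1$, because the potential of the uniform measure on $I$ is continuous.
\end{itemize}
Jensen's inequality and the second bound give $\int e^{-N\phi}\ge|I|e^{-2\epsilon_1N}$. By the first bound, the conditional probability of $x_1\notin\Sigma_\delta$ is then at most $Ce^{-\epsilon_1N}$. A union bound over the eigenvalues completes the proof. \qed

\medskip
\emph{Proof that $\|e_N\|^2_{-2}=O(N^{-1}\log N)$.} We use the notation of section 4. Put $\eta=L_N-\mu_y$ and $q=1-1/N$, with $N\ge2$. The inequality $|1-qe^{i\vartheta}|^2\ge q|1-e^{i\vartheta}|^2$ gives
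\[
-\log|x-t|\ge\log(2q)+2\sum_{k\ge1}\frac{q^k}k\,T_k(x)T_k(t),\qquad x,t\in[-1,1].
\]
Sum over pairs of distinct indices. Adding the diagonal terms costs $O(N\log N)$, so
\[
-\beta\log\Delta(x)\ge N^2\Big(\frac\beta2\log2+\beta\sum_{k\geq1}\frac{q^k}k\big(\mu_y(T_k)+\eta_k\big)^2\Big)-CN\log N .
\]
Since $|\mu_y(T_k)|\le C/k$, we may replace $q^k$ by $1$ in the terms containing $\mu_y(T_k)$, again at a cost $O(N\log N)$.

Now add the potential terms, expanded to second order around $\mu_y$, and bound the remainder by (\ref{convex}). The terms linear in $\eta$ have a nonnegative sum, by the Euler--Lagrange conditions. We have $q^k\ge1/4$ for $k\le N$, and $\sum_{k>N}\eta_k^2/k^2\le4/N$. So the unnormalized weight is at most
\[
\exp\Big(-N^2\cE_y(\mu_y)-\frac\beta8N^2\sum_{k\le N}\frac{\eta_k^2}k+CN\log N\Big).
\]
Jensen's inequality with respect to $\mu_y^{\otimes N}$ gives $Z_N(y)\ge\exp(-N^2\cE_y(\mu_y)-CN\log N)$. Combining these bounds and using Jensen's inequality once more, we get
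\[
\Big\langle\sum_{k\le N}\eta_k^2/k\Big\rangle_y\le CN^{-1}\log N .
\]
Hence $e_N(T_k)^2\le CkN^{-1}\log N$ for $k\le N$, and for $k>N$ this bound is trivial. The Chebyshev coefficients of a $C^2$ function are $O(k^{-2})$, and the claim follows. \qed

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

We give the example that completes Theorem \ref{T3}. Let $J$ contain $[-2,2]$ in its interior, and take the weight
\[
\exp\Big(-\frac{\beta N}2\tr V_1(M)+\frac\beta4\,(\tr W(M))^2\Big),
\]
where
\[
V_1=\frac{x^6}{120}+\frac{x^5}{80}-\frac{x^3}8+\frac{x^2}4+\frac{3x}8,\qquad W=x+\frac18 .
\]
Condition (\ref{convex}) holds with this single function $W$ and $\Lambda=\beta/2$. The ensemble $\av\cdot_y$ then has the single trace potential $\frac\beta2(V_1-yW)$.

\medskip
\emph{The planar problem.} We first solve it on $\R$. The polynomial
\[
4V_1''=x^4+x^3-3x+2=x^4+(x-1)^2(x+2)
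\]
is positive everywhere. So $\mu_y$ is regular for every $y$. Write its support as $[c-2\sqrt R,\,c+2\sqrt R]$, and let $\sigma_{c,R}$ be the semicircle law on this interval. The end point equations (\ref{ends}) become
\begin{equation}\label{endsC}
\alpha(V_1')=y,\qquad R\,\sigma_{c,R}(V_1'')=1 .
\end{equation}
The left side of the second equation increases with $R$, by convexity of $V_1$, and
\[
\sigma_{c,1}(V_1'')=1+\tfrac14c^2(c^2+c+6).
\]
Hence $R<1$ unless $c=0$, and $c=0$ forces $R=1$ and $y=0$. Expanding (\ref{endsC}) at this point gives $c=y/2+O(y^2)$ and $R=1-3y^2/16+O(y^3)$.

At $y=0$, formula (\ref{ends}) gives $d\mu_0=s\,d\sigma_{0,1}$, with
\[
s(x)=\frac{x^4}{20}+\frac{x^3}{16}+\frac{x^2}{10}-\frac x4+\frac45 .
\]
It follows that $\mu_0(x)=-1/8$, so $\mu_0(W)=0$. Put $f(y)=\cE_y(\mu_y)-\cE_0(\mu_0)$. Then $f'=\frac\beta2(y-\mu_y(W))$ vanishes at $0$, and $f''=\frac\beta2(1-R)$ by (\ref{response}). Thus $f>0$ for $y\ne0$, and
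\[
f(y)=\frac{\beta y^4}{128}+O(y^5).
\]
Every probability measure $m$ on $J$ satisfies $\cE(m)=\cE_y(m)\ge\cE(\mu_0)+f(y)$ with $y=m(W)$. Since $\mu_0$ is the only minimizer of $\cE_0$, it is the only minimizer of $\cE$. Also $\Omega=1-R=0$ at $y=0$. The hypotheses of Theorem \ref{T3} therefore hold.

\medskip
\emph{The term of order $N$.} Here $\cK=0$ and $\Lambda\Theta^0W=1/s$. By (\ref{gamma}) and an integration by parts,
\[
g'(0)=\Big(\frac\beta2-1\Big)\sigma_{0,1}\Big(\frac{s'}s\Big)=\Big(\frac\beta2-1\Big)\int_0^2\log\frac{s(x)}{s(-x)}\ \frac{x\,dx}{2\pi\sqrt{4-x^2}} .
\]
On $(0,2)$ we have $s(x)-s(-x)=-x(4-x^2)/8<0$. So $g'(0)\ne0$ whenever $\beta\ne2$.

\medskip
\emph{The variance.} The variable $Y$ leaves a small interval around $0$ with exponentially small probability, and inside it (\ref{Zy}) applies. For $\beta=2$, the substitution $y=N^{-1/2}z$ gives $\Var Y\asymp N^{-1}$.

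For $\beta\ne2$, substitute $y=N^{-1/3}z$. Then $N^{-2/3}(N^2f-Ng)$ converges to
\[
\frac{\beta z^4}{128}-g'(0)\,z
\]
in $C^2$ on compact sets. On the small interval it is at least $\beta z^4/256-2|g'(0)z|$. The limit has a unique minimum, which is nondegenerate. Laplace's method gives a variance of order $N^{-2/3}$ for $z$, and so $\Var Y\asymp N^{-4/3}$. By (\ref{varY}),
\[
\Var(\tr M)\asymp N\quad(\beta=2),\qquad\qquad\Var(\tr M)\asymp N^{2/3}\quad(\beta\ne2).
\]

Finally let $h\in H^1(J)$. For $y$ near $0$, Theorem \ref{T1} bounds the variance of $\tr h$ under $\av\cdot_y$. It also gives
\[
\partial_y\av{\tr h}_y=N\Lambda\Cov_y(\tr W,\tr h)=O(N).
\]
Conditioning on $Y$, we obtain $\Var(\tr h)\le C(1+N^2\Var Y)$. This proves the last sentence of Theorem \ref{T3}.

\end{document}
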